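# Trimming Ranking Distributions to Transitivity: A Factorial Barrier, Margins and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus ranking and ranking depth behave well when the distribution of a random permutation of $n$ items is *stochastically transitive*. Goibert, Clémençon, Irurozki and Mozharovskyi proposed to enforce this property by trimming the data. We determine how much of a ranking distribution can survive such a procedure, whatever the trimming rule. In the worst case, the best retainable mass is $\exp(-\Theta(n\log n))$. More precisely, we construct $(n!)^c$ rankings of which no subsample of size two or more is stochastically transitive, and we show that a mass $(n!)^{-1/2-o(1)}$ can always be kept. A margin condition removes the obstruction. If a fraction $\alpha$ of the data is transitive with margin $h$, then a transitive trimming of the same mass can be computed in $\alpha^{-O(1/h^2)}$ times a polynomial number of operations. The order $1/h^2$ of the exponent is optimal under the Exponential Time Hypothesis.

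## 1 Introduction

The statistical analysis of ranking data relies heavily on one structural assumption: pairwise majority comparisons should be transitive. When they are, Kemeny medians can be read off the pairwise probabilities [13], although computing them is NP-hard in general. The ranking depth of Goibert, Clémençon, Irurozki and Mozharovskyi [10] also needs this assumption for its maximality and monotonicity properties in the Kendall $\tau$ case.

Data need not be transitive. The central algorithm of [10] therefore deletes the least deep observations until the remaining ones are. Its usefulness depends on how much is left when it stops, and no bound on this is given. Later work has studied the robustness of consensus rankings [9], depth-based voting rules [3], and partitions of a distribution into cells with local medians [6]. It leaves the underlying question open: *does every ranking distribution contain a substantial transitive part, and can that part be found?*

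Related questions have a long history in social choice. Every tournament is a majority relation [15], and the likelihood of cycles among random voters is surveyed in [17]. Young [22] deletes voters to create a Condorcet winner. Milans, Schreiber and West [16] delete items to obtain transitivity. Closest to our problem, [5, 8] delete voters to reach restricted domains such as single-peaked or value-restricted preferences (see also [19]).

Those domains are defined by small forbidden configurations, and they are closed under deleting voters. Stochastic transitivity has neither feature. A large sample can be transitive although all its small subsamples are not, so an impossibility result must control subsamples of every size at once.

Our contributions are as follows.

- We construct $(n!)^c$ rankings with no transitive subsample of size at least two. The obstruction persists under fractional trimming and under deletion of $cn$ items.
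- We show that every distribution has a strictly transitive part of mass $(n!)^{-1/2-o(1)}$. The worst-case retainable mass is therefore $\exp(-\Theta(n\log n))$.
- We give a trimming algorithm that succeeds whenever some fraction of the data is transitive with a margin, the other observations being arbitrary.
- We prove a matching conditional lower bound on the dependence of its running time on the margin.

Section 2 fixes the framework. Section 3 states the extremal results and Section 4 the computational ones. Complete proofs are in the Supplementary Material.

## 2 Background and Preliminaries

We write $[n]=\{1,\ldots,n\}$ with $n\ge2$, and $\mathfrak S_n$ for the symmetric group. The rank of item $i$ under $\sigma$ is $\sigma(i)$. Indicators, Dirac masses and cardinalities are denoted by $\mathbb I\{\cdot\}$, $\delta_\sigma$ and $\#$. Total variation distance is $\mathrm{TV}$, relative entropy is $\mathrm{KL}$, and logarithms are natural.

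### 2.1 Stochastic Transitivity

For a distribution $Q$ on $\mathfrak S_n$, let $p_{i,j}=Q\{\sigma:\sigma(i)<\sigma(j)\}$. We use the definitions of [10, 13].

**Definition 1** (Stochastic transitivity). The distribution $Q$ is *stochastically transitive* (ST) if, for all distinct $i,j,k$,
$$p_{i,j}\ge1/2\ \text{ and }\ p_{j,k}\ge1/2\quad\Longrightarrow\quad p_{i,k}\ge1/2 .$$
Its *margin* is $\min_{i\ne j}|p_{i,j}-1/2|$. It is *strictly stochastically transitive* (SST) if it is ST and has positive margin.

A sample is called ST or SST when its empirical distribution is. An SST distribution has a unique Kemeny median, namely the ranking that follows the majority on every pair [13]. A *Condorcet cycle* is a triple with $p_{i,j},p_{j,k},p_{k,i}>1/2$. A distribution with positive margin is either SST or has a Condorcet cycle.

### 2.2 Trimming

We allow any part of each atom to be removed, as in [2] and in the definition of zonoid depth [14].

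**Definition 2** (Retainable mass). Let $\alpha\in(0,1]$. A distribution $Q$ is an *$\alpha$-trimming* of $P$ if $\alpha Q(\sigma)\le P(\sigma)$ for all $\sigma$. Set
$$\alpha(P)=\sup\{\alpha: P\text{ has an ST $\alpha$-trimming}\},\qquad \alpha_n=\inf_P\alpha(P).$$

Conditioning on a region of mass $\alpha$, for instance a depth region, gives an $\alpha$-trimming. For a dataset $\Sigma_1,\ldots,\Sigma_N$, the $\alpha$-trimmings of the empirical distribution are the distributions $P_w=\sum_s w_s\delta_{\Sigma_s}$ with $w$ in
$$\Delta_\alpha=\Big\{w\in\mathbb R_+^N:\ \sum_s w_s=1,\ \max_s w_s\le \frac1{\alpha N}\Big\}.$$
These include all subsamples of size at least $\alpha N$.

Two bounds are elementary. Keeping the largest atom gives $\alpha_n\ge1/n!$. Placing $\lfloor n/3\rfloor$ independent Condorcet triples side by side gives $\alpha_n\le e^{-\Omega(n)}$, because each triple must be tilted by a constant relative entropy while $\mathrm{KL}(Q\|P)\le\log(1/\alpha)$. We know of no earlier result that decides between these two orders.

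## 3 Trimming to Transitivity - Main Results

### 3.1 The Factorial Barrier

On the following set of rankings, a distribution can be transitive only by favouring a single ranking.

**Theorem 1** (Hereditary intransitivity). *There are constants $c>0$ and $n_0$ such that, for every $n\ge n_0$, some set $\mathcal F\subset\mathfrak S_n$ with $\#\mathcal F\ge(n!)^c$ has the following property. Let $Q$ be a distribution supported in $\mathcal F$, and let $q_1\ge q_2$ be its two largest point masses. If $Q$ is ST, or even if its restriction to some set of at least $(1-c)n$ items is ST, then*
$$q_1-q_2>\frac{1-q_1-q_2}{200}.\tag{1}$$
*In particular, $q_1>q_2$ and $q_1>1/201$.*

**Corollary 2** (Consequences for trimming). *Let $\mathcal F$ be as in Theorem 1, and let $P$ be uniform on $\mathcal F$.*

1. *No subset of $\mathcal F$ with at least two elements is ST. Every subset of odd size at least three has a Condorcet cycle.*
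2. *We have $\alpha(P)\le201\,(n!)^{-c}$. Writing $P$ as a mixture of ST distributions requires at least $(n!)^c/201$ components.*
3. *There is a distribution $P'$ with support $\mathcal F$ and atoms at most $2(n!)^{-c}$ such that $P'(\cdot\mid A)$ has a Condorcet cycle whenever $\#(A\cap\mathcal F)\ge3$.*

By the first assertion, the algorithm of [10] retains at most one observation of any dataset of distinct elements of $\mathcal F$. So does every other deletion rule, whichever depth it uses. This applies with high probability to an i.i.d. sample from $P$ of size $o((n!)^{c/2})$.

The second assertion also bounds from below the number of cells in any partition whose conditional distributions are all ST. This is the situation in which the local medians of [6] are explicit. The third shows that, for trimming by regions, the treatment of ties plays no role.

**Idea of the construction.** Choosing $\mathcal F$ uniformly at random does not work. Its pairwise probabilities would be so close to $1/2$ that a slight reweighting would make them transitive.

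Instead, the rankings are the leaves of a tree of height $\Theta(\log n)$ and degree $e^{\Theta(n)}$. Each item owns one die per level, and each edge of the tree specifies a roll of the $n$ dice of its level. A leaf sorts the items lexicographically by the values rolled along its path.

Given $Q$, we follow its heaviest path until that path stops dominating the subtrees hanging from it. We then choose five items that are tied along the path. On these items, each hanging subtree casts essentially a single vote. We can prescribe the votes of the heavy subtrees, and the light ones lean towards a cycle because the dice are intransitive. Intransitive dice [21] and cycles that accumulate small differences [20] are classical ideas. The tree makes them work against all weightings simultaneously.

### 3.2 A Universal Guarantee

**Theorem 3** (Square-root guarantee). *Every distribution on $\mathfrak S_n$ has an $\alpha$-trimming with $\alpha=n^{-2}(2n)^{-n/2}$ that is SST with margin at least $1/(2n)$. Together with Corollary 2, this gives, for $n\ge n_0$,*
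$$(n!)^{-1/2-o(1)}\le\alpha_n\le201\,(n!)^{-c},\qquad\text{so that}\qquad\log(1/\alpha_n)=\Theta(n\log n).$$
*The same bounds hold if ST is replaced by SST in Definition 2.*

Fractional trimmings can be converted into subsamples.

**Proposition 4** (Rounding). *Let $w\in\Delta_\alpha$, and suppose that $P_w$ is SST with margin at least $h$ and that $\alpha N\ge4h^{-2}\log n$. Keep each $\Sigma_s$ independently with probability $\alpha Nw_s$. With probability at least $1/2$, the resulting subsample is SST, has the same median as $P_w$, and has size at least $(1-h)\alpha N$.*

Every dataset thus has an SST subsample containing a fraction $(n!)^{-1/2-o(1)}$ of its observations. Indeed, we apply Proposition 4 to the trimming of Theorem 3 when $\alpha N\ge16n^2\log n$, and keep one observation otherwise.

## 4 Computational Issues

In a contamination model, a large transitive subsample exists by assumption, and the task is to find one. Its difficulty is governed by the margin, which is also the low-noise parameter of [13].

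### 4.1 Trimming under a Margin Condition

Every short majority cycle contains an arc that the clean data reject. The algorithm below tries each arc in turn and downweights the observations supporting it. The update and projection are those of smooth boosting [4, 11]. Branching on cycles removes the need to know the clean consensus. We write $p_{i,j}(w)$ for the pairwise probabilities of $P_w$.

> **Algorithm 1: Cycle Trimming**
>
> **Input:** a dataset, $\alpha\in(0,1)$ and $h\in(0,1/2]$.
>
> Call $\mathrm{Search}(w,T)$ with $w$ uniform and $T=\lfloor2h^{-2}\log(1/\alpha)\rfloor$.
>
> $\mathrm{Search}(w,t)$:
> 1. Form the digraph with an arc $(i,j)$ whenever $p_{i,j}(w)>(1-h)/2$.
> 2. If it has no directed cycle of length two or three, output $w$ and stop the whole search.
> 3. Otherwise, if $t>0$, choose one such cycle. For each of its arcs $(i,j)$:
>    - let $v$ be the probability vector with $v_s\propto w_s\exp(-2h\,\mathbb I\{\Sigma_s(i)<\Sigma_s(j)\})$;
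>    - let $w'$ minimize $\mathrm{KL}(\cdot\|v)$ over $\Delta_\alpha$;
>    - call $\mathrm{Search}(w',t-1)$.

**Theorem 5** (Recovery of transitivity). *Suppose that $P_{w^*}$ is SST with margin at least $h$ for some $w^*\in\Delta_\alpha$. Then Algorithm 1 outputs $w\in\Delta_\alpha$ such that $P_w$ is SST with margin at least $h/2$. It uses*
$$O\big(\alpha^{-2.2/h^2}\,(Nn^2+n^3+N\log N)\big)$$
*arithmetic operations.*

The contaminating observations may be adversarial and may form a majority. The guarantee concerns the retained mass and transitivity. Several medians can be compatible with the assumption, so the output need not have the median of $P_{w^*}$.

### 4.2 Optimality of the Exponent

**Theorem 6** (Hardness). *Fix a rational $\alpha\in(0,1)$. There are a constant $c_\alpha>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to ranking datasets with the following properties.*

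1. *If the formula is satisfiable, some subsample of size at least $\alpha N$ is SST with margin at least $c_\alpha/\sqrt m$.*
2. *If it is unsatisfiable, then $P_w$ is ST only when $\max_s w_s>1/2$. In particular, no subsample of size at least two is ST.*

It is therefore NP-hard to find a transitive subsample of size at least two, even when 99% of the data form an SST subsample. The Exponential Time Hypothesis implies that 3-SAT has no $2^{o(m)}$ algorithm [12]. Under this hypothesis, for every fixed $\alpha$, the task of Theorem 5 cannot be solved in time $2^{o(1/h^2)}\mathrm{poly}(n,N)$.

## Conclusion

No trimming rule can make every ranking distribution transitive while keeping more than a factorially small part of it. When a large transitive part exists with margin $h$, transitivity can be restored, and $1/h^2$ is the right order for the exponent of the running time.

Two questions remain. The constant $c$ obtained here is extremely small, so Theorem 1 is an asymptotic statement, and the best exponent between $c$ and $1/2$ is unknown. We also do not know whether the factorial order persists if fractional trimming is allowed and exact ties may be broken at will, which is a weaker requirement than Definition 1.

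---

# Supplementary Material

## A Technical Proofs

### A.1 Proof of Theorem 1 (hereditary intransitivity)

Fix the constants
$$\eta=\frac1{200},\quad k=10^9,\quad\varepsilon=10^{-9},\quad C=5^5\,20^k,\quad\delta=\frac{\varepsilon}{10C},\quad\rho=\frac{\delta^2}{16(k+2)}.$$
Let $L=\lfloor(\log n)/24\rfloor$ and $K=\lfloor e^{\rho n}\rfloor$. Throughout, $n$ is sufficiently large. In particular, $L\ge1$ and $K\ge k+2$.

#### A.1.1 The dice

Identify $\mathbb Z_5$ with $\{0,\ldots,4\}$, with addition modulo 5 and the usual order. The sets of *faces* and *dice* are
$$\mathcal A=\{1,2,3,4\}\times\mathbb Z_5,\qquad\mathcal Y=\mathbb Z_5\times\mathbb Z_5^4 .$$
On the face $a=(u,s)$, the die $Y=(z,y)$ shows the *value*
$$\phi(Y,a)=\big(\mathbb I\{u>z\},\ u,\ z,\ s,\ y_u+s\big).$$
Values are compared lexicographically.

Consider five dice $Y^t$ and five faces $a^t$, indexed by $t\in\mathbb Z_5$. Their *vote on arc $t$* is $+1$ if $\phi(Y^t,a^t)<\phi(Y^{t+1},a^{t+1})$, and $-1$ otherwise. Equal values thus count as $-1$.

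**Lemma 7** (Two families of dice).

*(i) Given $Y=(z,y)$ and $a^*=(u^*,s^*)$, let $Y^t=(z,y^t)$, where $y^t_u=y_u+t\,\mathbb I\{u\ne u^*\}$.*

- *The five dice show the same value on $a^*$.*
- *For independent uniform faces, the vote on each arc has mean $1/100$.*
- *For any $e\in\mathbb Z_5$, the faces $a^t=(1,t-e-1)$ give the vote $+1$ on every arc other than $e$.*

*(ii) Let $Z^t=(t,0)$.*

- *The vote on arc 4 is $+1$ for all faces.*
- *For independent uniform faces, the vote on each other arc has mean $1/8$.*
- *For any $e\le3$, the faces $a^t=(e+1,0)$ give the vote $+1$ on every arc other than $e$.*

*Proof.* (i) The first claim is immediate. Since $z$ is common to the five dice, values on distinct faces are ordered as the faces are, lexicographically. This gives the third claim. It also shows that distinct faces contribute zero to the mean vote.

Two uniform faces coincide with probability $1/20$. On a common face $(u,s)$, the vote on arc $t$ is $+1$ exactly when $u\ne u^*$ and $y_u+t+s\ne4$. This has probability $\frac34\cdot\frac45=\frac35$. The mean is therefore $\frac1{20}\cdot\frac15$.

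(ii) The first coordinate of the value is always 0 for $Z^4$ and always 1 for $Z^0$, which settles arc 4. For $t\le3$, the vote compares $(\mathbb I\{u>t\},u,t)$ with $(\mathbb I\{u'>t+1\},u',t+1)$. It is $+1$ if $u<u'$ and $-1$ if $u>u'$. If $u=u'$, it is $+1$ unless $u=t+1$. This proves the third claim. It also shows that 9 of the 16 pairs $(u,u')$ give $+1$, so the mean is $1/8$. ∎

#### A.1.2 The rankings

Give each item $i\in[n]$ a die $Y_g(i)$ for each *level* $g\in[L]$, and a face $A_v(i)$ for each $v\in[L]\times[K]$. Choose all of them independently and uniformly.

For a word $x\in[K]^L$, let $\sigma_x$ sort the items in increasing lexicographic order of the sequences
$$\Big(\phi\big(Y_g(i),A_{(g,x_g)}(i)\big)\Big)_{g=1,\ldots,L},$$
with remaining ties broken by index.

For $W\subset[L]\times[K]$, the *$(x,W)$-record* of an item consists of its $L$ dice and its faces at the indices in $W\cup\{(g,x_g):g\in[L]\}$. Call $x$ *regular* if, for every $W$ with $\#W\le k+2$, the empirical distribution of the $n$ records is within total variation $\delta/2$ of the uniform distribution.

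**Lemma 8** (Many regular words). *For some choice of the dice and faces, at least $K^L/2$ words are regular.*

*Proof.* Fix $x$ and $W$. The records are i.i.d. and uniform on a set of size
$$R\le(5^5\cdot20)^L\,20^{k+2}\le20^{k+2}\sqrt n .$$
By Cauchy–Schwarz, the expected total variation distance is at most $\frac12\sqrt{R/n}\le\delta/4$. Changing one record changes this distance by at most $1/n$. By the bounded differences inequality, it exceeds $\delta/2$ with probability at most $e^{-n\delta^2/8}$.

There are at most $(2LK)^{k+2}\le(2L)^{k+2}e^{n\delta^2/16}$ sets $W$. Hence each word is regular with probability at least $1/2$, and the lemma follows by taking expectations. ∎

Fix such a choice for the rest of the proof. The main step is the following statement.

**Proposition 9** (A five-cycle). *Let $Q$ be a distribution on the regular words whose two largest masses satisfy $q_1-q_2\le\eta(1-q_1-q_2)$. Let $p_{i,j}=Q\{x:\sigma_x(i)<\sigma_x(j)\}$. Then every $I\subset[n]$ with $\#I\ge(1-\delta/2)n$ contains distinct items $i_0,\ldots,i_4$ such that*
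$$p_{i_t,i_{t+1}}\ge1/2\quad(0\le t\le3),\qquad p_{i_4,i_0}>1/2 .$$

This implies Theorem 1. Such a cycle contradicts stochastic transitivity on $I$, since its first four arcs would force $p_{i_0,i_4}\ge1/2$.

Moreover, distinct regular words give distinct rankings. Otherwise the uniform distribution on two such words would satisfy the hypothesis of Proposition 9 while inducing a Dirac mass, which is ST. We may therefore take $\mathcal F=\{\sigma_x:x\text{ regular}\}$ and $c=\rho/25$. Indeed, $c\le\delta/2$, and $K^L/2\ge n^{cn}\ge(n!)^c$ for large $n$.

The next three subsections prove Proposition 9.

#### A.1.3 Cutting the tree

We construct a word $x$ greedily. Given $x_1,\ldots,x_{g-1}$, let $B_{(g,b)}$ be the set of words beginning with $x_1,\ldots,x_{g-1},b$. Choose $x_g$ to maximize $Q(B_{(g,x_g)})$. Then $Q(x)>0$, so $x$ is regular.

Put $\mu_0=1$, $\beta_0=0$ and
$$\mu_g=Q(B_{(g,x_g)}),\qquad\beta_g=\max\{Q(B_{(g',b)}):g'\le g,\ b\ne x_{g'}\}.$$
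By disjointness, $\mu_g+\beta_g\le1$. Consider the inequality
$$\mu_g-\beta_g>\eta(1-\mu_g-\beta_g).\tag{2}$$

It holds at $g=0$. Suppose that it held at $g=L$. Every word other than $x$ has mass at most $\beta_L$, so we would have $q_1=\mu_L$ and $q_2\le\beta_L$. This gives $(1+\eta)q_1-(1-\eta)q_2>\eta$, contrary to the hypothesis.

Let $\ell\ge1$ be the first level at which (2) fails. Then
$$\mu_{\ell-1}>\beta_{\ell-1},\qquad\mu_\ell-\beta_\ell\le\eta(1-\mu_\ell-\beta_\ell).\tag{3}$$

Call a block $B_{(g,b)}$ *early* if $g<\ell$ and $b\ne x_g$. Call all $K$ blocks $B_{(\ell,b)}$ *late*. The early and late blocks partition $[K]^L$, and the late ones have total mass $\mu_{\ell-1}$. List the indices of all these blocks as $v_1,v_2,\ldots$, with masses $m_1\ge m_2\ge\cdots$, and set
$$r=\sum_{j\ge3}m_j,\qquad r_0=\sum_{j=3}^km_j,\qquad r_1=\sum_{j>k}m_j .$$
If $v_1$ is late, then $m_1=\mu_\ell$ and $m_2=\beta_\ell$. So (3) gives
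$$m_1-m_2\le\eta r\quad\text{if $v_1$ is late.}\tag{4}$$

To each of the $k$ heaviest blocks we assign the one arc that it will be allowed to oppose. Set $e_1=4$ if $v_1$ is early, and $e_1=0$ if it is late. Let $e_2,e_3,\ldots,e_k$ run through $1,2,3,1,2,3,\ldots$.

#### A.1.4 Sampling five items

The *type* of an item consists of:

- its dice at levels $1,\ldots,\ell$;
- its faces at $(g,x_g)$ for $g<\ell$;
- its faces at $v_1,\ldots,v_k$.

These face indices are all distinct. Let $U$ be the uniform distribution on types, and $\pi$ the empirical distribution of the types of the items in $I$.

Draw five types $\theta_0,\ldots,\theta_4$ as follows.

1. Independently for each $g<\ell$, draw a uniform pair $(Y,a^*)$. Give $\theta_t$ the die $Y^t$ of Lemma 7(i) at level $g$, and the face $a^*$ at $(g,x_g)$.
2. Give $\theta_t$ the die $Z^t$ at level $\ell$.
3. For $j\le k$, give $\theta_t$ the face $(1,t-e_j-1)$ at $v_j$ if $v_j$ is early, and the face $(e_j+1,0)$ if it is late.

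For fixed $t$, the map $(Y,a^*)\mapsto(Y^t,a^*)$ is a bijection. Thus $\theta_t$ is uniform apart from one prescribed die and $k$ prescribed faces, and
$$\mathbb P\{\theta_t=\theta\}\le C\,U(\theta)\quad\text{for every type }\theta.\tag{5}$$

For each type absent from $I$, create a fictitious item of that type, with arbitrary faces at the other indices. Given the five types, choose $i_0,\ldots,i_4$ independently. The item $i_t$ is uniform among the items of $I$ with type $\theta_t$, or is the fictitious item if there are none. The five items are distinct, because their dice at level $\ell$ differ.

Passing from $[n]$ to $I$ changes an empirical distribution by at most $\delta/2$. By regularity, $\mathrm{TV}(\pi,U)\le\delta$, so the absent types have $U$-mass at most $\delta$. By (5),
$$\mathbb P\{\text{some $i_t$ is fictitious}\}\le5C\delta\le\varepsilon.\tag{6}$$

For $v_j=(g,b)$, let $X_{j,t}$ be the vote on arc $t$ given by the level-$g$ dice of the five items and their faces at $v_j$. Suppose that no item is fictitious. Every word in $B_{v_j}$ agrees with $x$ before level $g\le\ell$, and the five items have equal values at each of those levels. So if $X_{j,t}=1$, every word in $B_{v_j}$ ranks $i_t$ before $i_{t+1}$. Therefore
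$$2p_{i_t,i_{t+1}}-1\ \ge\ M_t:=\sum_jm_jX_{j,t}.\tag{7}$$

By Lemma 7, $X_{j,t}=1$ whenever $j\le k$ and $t\ne e_j$. Also $X_{j,4}=1$ for every late block.

It remains to control the blocks with $j>k$. Fix distinct $j,j'>k$. Let $\nu_\theta$ be the law of the two faces at $v_j,v_{j'}$ of an item sampled with type $\theta$, and let $\lambda$ be uniform on $\mathcal A^2$. Write $\pi\nu$ and $U\nu$ for the joint laws of the type and these two faces, when the type has law $\pi$ or $U$.

Regularity with $W=\{v_1,\ldots,v_k,v_j,v_{j'}\}$ gives $\mathrm{TV}(\pi\nu,U\otimes\lambda)\le\delta$. Hence
$$\sum_\theta U(\theta)\,\mathrm{TV}(\nu_\theta,\lambda)=\mathrm{TV}(U\nu,U\otimes\lambda)\le\mathrm{TV}(U,\pi)+\delta\le2\delta .$$

Combine this with (5) and the conditional independence of the five items. The joint law of the five types and the ten faces at $v_j,v_{j'}$ is then within total variation $10C\delta=\varepsilon$ of an ideal law. In the ideal law, the types have the same joint distribution, and the ten faces are uniform and independent of each other and of the types.

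Set $\gamma_j=1/100$ for early blocks and $\gamma_j=1/8$ for late ones. Under the ideal law, the votes of the two blocks are independent given the types, and Lemma 7 gives their conditional means. Consequently, for distinct $j,j'>k$,
$$\big|\mathbb E(X_{j,t}-\gamma_j)(X_{j',t}-\gamma_{j'})\big|\le8\varepsilon\qquad(t\le3),\tag{8}$$
$$\mathbb EX_{j,4}\ge\frac1{100}-2\varepsilon\ge\frac1{200}\qquad(v_j\text{ early}).\tag{9}$$

#### A.1.5 The five margins

**Arcs 0 to 3.** We first show that
$$\sum_{j\le k}m_jX_{j,t}\ge r_0/3-\eta r.\tag{10}$$

Among these blocks, arc 0 can be opposed only by $v_1$, and only if $v_1$ is late. So for $t=0$ the sum is at least $r_0-\eta r$, by (4).

For $t\in\{1,2,3\}$, the masses are decreasing and the arcs were assigned in rotation. The opposing mass is therefore at most
$$m_2+m_5+m_8+\cdots\le m_2+r_0/3,$$
where the indices do not exceed $k$. The sum in (10) is then at least $m_1-m_2+r_0/3$. This proves (10).

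For $j>k$ we have $m_j\le r/(k-2)$. By (8),
$$\mathbb E\Big(\sum_{j>k}m_j(X_{j,t}-\gamma_j)\Big)^2\le\Big(\frac4{k-2}+8\varepsilon\Big)r^2 .$$
By Markov's inequality, the inner sum is below $-\eta r$ with probability at most
$$\eta^{-2}\Big(\frac4{k-2}+8\varepsilon\Big)<\frac1{2000}.$$
When $r=0$, that event is empty. Outside the event, (10) gives
$$M_t\ge\frac{r_0}3+\frac{r_1}{100}-2\eta r\ge0 .$$
Hence
$$\mathbb P\{M_t<0\text{ for some }t\le3\}<1/500.\tag{11}$$

**Arc 4.** The late blocks contribute $\mu_{\ell-1}$ to $M_4$. If there are early blocks, set aside a heaviest one, choosing $v_1$ if it is early. It contributes at least $-\beta_{\ell-1}$.

Let $S$ be the contribution of the other early blocks, and $r'$ their total mass. Those with $j\le k$ vote $+1$, and the others satisfy (9). Thus $\mathbb ES\ge r'/200$, while $S\le r'$. If $r'>0$, it follows that $\mathbb P\{S>0\}\ge1/200$. If $r'=0$, then $S=0$. Since $M_4\ge\mu_{\ell-1}-\beta_{\ell-1}+S$, the first inequality in (3) yields
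$$\mathbb P\{M_4>0\}\ge1/200.\tag{12}$$

Finally, $1/200>1/500+\varepsilon$. By (6), (11) and (12), some outcome has no fictitious item and satisfies $M_0,\ldots,M_3\ge0$ and $M_4>0$. By (7), this proves Proposition 9, and hence Theorem 1. ∎

### A.2 Proof of Corollary 2 (consequences for trimming)

1. A uniform distribution on two or more rankings has $q_1=q_2$, contrary to (1). A subset of odd size has no ties, so failure of ST gives a Condorcet cycle.

2. An ST $\alpha$-trimming of $P$ satisfies $\alpha/201<\alpha q_1\le1/\#\mathcal F$. A mixture component of weight $\alpha$ is an $\alpha$-trimming, so each ST component has weight at most $201/\#\mathcal F$.

3. Give the elements of $\mathcal F$ weights in $[1,1+1/200]$ that are linearly independent over $\mathbb Q$, and normalize them to obtain $P'$. No conditional distribution of $P'$ has a tie. If one has at least three atoms, with third largest mass $q_3$, then
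$$q_1-q_2\le q_3/200\le(1-q_1-q_2)/200 .$$
By Theorem 1 it is not ST, so it has a Condorcet cycle. ∎

### A.3 Proofs of Theorem 3 and Proposition 4 (universal guarantee)

*Proof of Theorem 3.* Let $b=\lfloor n/2\rfloor+1$, and let $J_1,\ldots,J_n$ be the cyclic intervals of $b$ consecutive ranks. Each rank belongs to exactly $b$ of them.

For each $t$, partition the ranks into the singletons of $J_t$ and the at most two maximal ordinary intervals of $[n]\setminus J_t$. Call two rankings *$t$-equivalent* if they place each item in the same part. The number of classes is at most
$$n^b2^{n-b}\le M:=n(2n)^{n/2}.$$

For each $t$, the classes of $P$-mass less than $1/(nM)$ have total mass less than $1/n$. Hence there is a ranking $\sigma$ whose $n$ classes $C_1,\ldots,C_n$ all have mass at least $1/(nM)$. The distribution
$$Q=\frac1n\sum_{t=1}^nP(\cdot\mid C_t)$$
satisfies $Q\le nMP$, so it is a trimming of the required mass.

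Suppose that $\sigma(i)<\sigma(j)$. Whenever $\sigma(i)\in J_t$, every ranking in $C_t$ places $i$ before $j$. Thus $p_{i,j}\ge b/n\ge1/2+1/(2n)$ under $Q$, which is therefore SST with the stated margin. ∎

*Proof of Proposition 4.* Let $\kappa=\alpha N$. Fix a pair of items, and consider the number of kept observations that agree with the median on this pair, minus the number that disagree. This is a sum of independent terms, each within 1 of its mean. Its mean is at least $2h\kappa$ and its variance is at most $\kappa$.

Since $h\le1/2$, Bernstein's inequality bounds the probability that it is nonpositive by $e^{-3h^2\kappa/2}\le n^{-6}$. By Chernoff's inequality, fewer than $(1-h)\kappa$ observations are kept with probability at most $e^{-h^2\kappa/2}\le n^{-2}$. The total failure probability is at most $\binom n2n^{-6}+n^{-2}<1/2$. ∎

### A.4 Proof of Theorem 5 (recovery of transitivity)

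The digraph in Step 1 has at least one arc between any two items. If it has no cycle of length two or three, it is a transitive tournament. Each absent arc $(j,i)$ then satisfies $p_{j,i}(w)\le1/2-h/2$. So every output is SST with margin at least $h/2$.

Otherwise, the chosen cycle contains an arc $(i,j)$ that the median of $P_{w^*}$ reverses. For this arc,
$$p_{i,j}(w^*)\le1/2-h<p_{i,j}(w)-h/2 .$$
By Hoeffding's lemma, the corresponding update satisfies
$$\begin{aligned}
\mathrm{KL}(w^*\|v)-\mathrm{KL}(w^*\|w)&=2h\,p_{i,j}(w^*)+\log\sum_sw_se^{-2h\,\mathbb I\{\Sigma_s(i)<\Sigma_s(j)\}}\\
&\le2h\big(p_{i,j}(w^*)-p_{i,j}(w)\big)+h^2/2\ \le\ -h^2/2 .
\end{aligned}$$
The set $\Delta_\alpha$ is closed and convex and contains $w^*$. The Pythagorean inequality for entropy projections [7] therefore gives $\mathrm{KL}(w^*\|w')\le\mathrm{KL}(w^*\|v)$.

Initially, $\mathrm{KL}(w^*\|w)\le\log(1/\alpha)$. Relative entropy is nonnegative, so the branch that always selects such an arc reaches an output after at most $T$ updates, unless the search has already stopped with another output.

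The search tree has $O(3^T)=O(\alpha^{-2.2/h^2})$ nodes. At each node, forming the digraph and looking for a cycle takes $O(Nn^2+n^3)$ operations. The projection has the form $w'_s=\min\{1/(\alpha N),\tau v_s\}$, where $\tau>0$ makes the entries sum to one. It is computed by sorting [11] and keeps all weights positive. ∎

### A.5 Proof of Theorem 6 (hardness)

We may assume that every clause involves three distinct variables and that every variable occurs. There are then at most $3m$ variables. Put
$$\kappa=\frac1{700\sqrt m},\qquad\zeta=\frac{1-\alpha}2,\qquad R=\Big\lceil\frac2{\zeta\kappa}\Big\rceil .$$

**The observations.** Introduce a sign $X_j$ for each variable, and two signs $Y_c,Z_c$ for each clause $c$. By [1], one can construct in polynomial time a uniform probability space $\Omega$ of size $m^{O(1)}$ on which these signs are unbiased and 12-wise independent.

Write the literals of clause $c$ as $L_{c,1},L_{c,2},L_{c,3}$, each of the form $\pm X_j$. Define the sign-valued functions
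$$G_c=\tfrac{1+Y_c}2L_{c,1}+\tfrac{1-Y_c}2L_{c,2},\qquad H_c=\tfrac{1+Z_c}2G_c+\tfrac{1-Z_c}2L_{c,3}.$$
The dataset has $R$ observations for each $\omega\in\Omega$, numbered from $1$ to $N=R\,\#\Omega$. Each observation inherits the signs of its $\omega$.

**The items.** The items form disjoint groups, and all observations rank these groups in the same order. Each clause $c$ contributes two triangles and one ring.

- A *triangle* $(F_1,F_2;F_3)$ has three items $i,j,l$. An observation puts $i$ before $j$ iff $F_1=1$, $j$ before $l$ iff $F_2=1$, and $i$ before $l$ iff $F_3=1$. This is a linear order whenever $F_3\in\{F_1,F_2\}$. We use $(L_{c,1},L_{c,2};G_c)$ and $(G_c,L_{c,3};H_c)$.
- The *ring* has items $0,\ldots,N$ and arcs $(t,t+1)$ modulo $N+1$. Each rotation of this cyclic order reverses exactly one arc. Observation $s$ uses the rotation reversing $(0,1)$ if $H_c=1$, and the rotation reversing $(s,s+1)$ otherwise.

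**Assertion 2.** Suppose that $P_w$ is ST and $\max_sw_s\le1/2$. Call a sign-valued function *true* if it equals $1$ on observations of total weight greater than $1/2$.

In the ring of clause $c$, every arc other than $(0,1)$ has probability at least $1/2$. If $H_c$ were not true, the same would hold for $(0,1)$. Transitivity would then force all $N+1$ arc probabilities to equal $1/2$. But they sum to $N>(N+1)/2$. Hence $H_c$ is true.

In a triangle, if neither $F_1$ nor $F_2$ is true, then $p_{l,j},p_{j,i}\ge1/2$. So $p_{l,i}\ge1/2$, and $F_3$ is not true. Applying this to both triangles shows that every clause has a true literal. A literal and its negation cannot both be true, so the formula is satisfiable.

**Assertion 1.** Let $\xi$ be a satisfying assignment, with values $\pm1$ on the literals. Extend it by
$$\xi(G_c)=\max\{\xi(L_{c,1}),\xi(L_{c,2})\},\qquad\xi(H_c)=\max\{\xi(G_c),\xi(L_{c,3})\}=1 .$$
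Let $\mathcal G$ be the set of all the functions $X_j,G_c,H_c$. Each has mean zero. We claim that some $f:\Omega\to[-1,1]$ satisfies
$$\xi(F)\,\mathbb E[fF]\ge\kappa\quad\text{for all }F\in\mathcal G.\tag{13}$$

By the minimax theorem, it suffices to show that $\mathbb E|\Phi|\ge\kappa$ whenever
$$\Phi=\sum_ja_jX_j+\sum_cb_cG_c+\sum_cd_cH_c,\qquad\|a\|_1+\|b\|_1+\|d\|_1=1 .$$
Expand $\Phi$ as a multilinear polynomial of degree at most three in the signs.

- The coefficient of $Z_cL_{c,3}$ is $-d_c/2$.
- The coefficient of $Y_cL_{c,1}$ is $b_c/2+d_c/4$.
- The vector of coefficients of the $X_j$ is within $\ell_1$-distance $\|b\|_1+\|d\|_1$ of $a$.

Let $S$ be the sum of the absolute values of these coefficients, of which there are at most $5m$. We obtain successively $\|d\|_1\le2S$, $\|b\|_1\le3S$ and $\|a\|_1\le6S$. So $S\ge1/11$.

By 12-wise independence, the second and fourth moments of $\Phi$ are the same as for independent signs. Parseval's identity and Cauchy–Schwarz give $(\mathbb E\Phi^2)^{1/2}\ge1/(11\sqrt{5m})$. Bonami's lemma for polynomials of degree at most three [18, Chapter 9] gives $\mathbb E\Phi^4\le9^3(\mathbb E\Phi^2)^2$. By Hölder's inequality,
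$$\mathbb E|\Phi|\ge\frac{(\mathbb E\Phi^2)^{3/2}}{(\mathbb E\Phi^4)^{1/2}}\ge\frac1{297\sqrt{5m}}\ge\kappa .$$
This proves (13).

Now keep $\lceil R(1-\zeta+\zeta f(\omega))\rceil$ of the observations attached to $\omega$. This number lies between $\alpha R$ and $R$. For each $F\in\mathcal G$, the sum of $\xi(F)F$ over the kept observations is at least
$$\#\Omega\,(R\zeta\kappa-1)\ge N\zeta\kappa/2 .$$
Hence $F=\xi(F)$ on a fraction at least $1/2+h$ of them, where $h=\zeta\kappa/4$. The same holds for negated literals.

In each triangle, the majority signs satisfy $\xi(F_3)\in\{\xi(F_1),\xi(F_2)\}$, so they form a linear order with margin at least $h$. In each ring, a fraction at least $1/2+h$ of the kept observations use the same rotation. Comparisons between groups are unanimous. The subsample is therefore SST with margin at least $h=(1-\alpha)/(5600\sqrt m)$. ∎
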